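\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{\mathsf{T}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}

\title{Linear Speedup from Idle Nodes in\\ Decentralized Stochastic Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether nodes that hold little or no data can make decentralized stochastic gradient tracking (DSGT) faster. For smooth strongly convex problems with condition number $\kappa$, they can. If one of $n$ nodes holds all the data, the best doubly stochastic weights and constant stepsize improve the linear rate of centralized gradient descent by a factor $\Theta(\min\{n,\sqrt\kappa\})$. Idle nodes therefore give a linear speedup until Nesterov's rate is reached, although the algorithm has no momentum term. The rate is attained by an explicit non-symmetric weight matrix of rank two, and no symmetric matrix gains more than a constant factor. For arbitrary dataset sizes, an unbounded gain is possible if and only if $\kappa\to\infty$ and almost all the data lie on a vanishing fraction of the nodes. Finally, on a graph of maximum degree four, DSGT can reproduce the first $n-1$ steps of the heavy-ball method or of Nesterov's method exactly.
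\end{abstract}

\section{Introduction}

\subsection{Empirical risk minimization with unbalanced data}

Suppose that $n\ge2$ nodes cooperate to solve
\begin{equation}\label{obj}
\min_{x\in\bR^\ell}\ f(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is the total loss of the $N_i$ samples stored at node $i$. We call $\pi_i=N_i/\sum_jN_j$ the \emph{share} of node $i$. If all sample losses have the same smoothness constant, then $\nabla f_i$ is $\pi_iL$-Lipschitz, where $L$ is the resulting constant for $f$. A node with $\pi_i=0$ is \emph{idle}. It has $f_i=0$ and only averages what it receives.

Zhang and You \cite{ZY} analyzed DSGT for \eqref{obj} with datasets of different sizes. They require the weight matrix to be doubly stochastic, but not symmetric. They obtain a linear speedup in $n$ for balanced data, and they suggest that it may be lost otherwise. Their example \cite[Section 5.3]{ZY} is
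\begin{equation}\label{zy}
f_1=f,\qquad f_2=\dots=f_n=0,
\end{equation}
where they reason that the idle nodes contribute nothing, so that a linear speedup appears to be out of reach.

An idle node computes no gradient, but it does store old ones and pass them on. This leads to our question: \emph{how much faster than centralized gradient descent can the unmodified DSGT be made by nodes that hold little or no data?}

\subsection{Our contributions}

We answer the question for strongly convex $f$ with condition number $\kappa$. The \emph{acceleration factor} of DSGT is the factor by which it reduces the worst-case number of iterations per digit of accuracy, relative to gradient descent with the best constant stepsize.

For \eqref{zy}, the best acceleration factor over all weight matrices and constant stepsizes is $\Theta(\min\{n,\sqrt\kappa\})$. The speedup in this example is thus linear in $n$ up to $n\approx\sqrt\kappa$. From there on, DSGT needs only $O(\sqrt\kappa\ln(1/\epsilon))$ iterations. Our convergence bound is non-asymptotic, and it allows non-quadratic losses and stochastic gradients (SGs). The effect requires asymmetry, since the factor is bounded by an absolute constant for every symmetric weight matrix and all shares.

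If $m$ nodes share the data equally and the others are idle, the factor $\min\{n/m,\sqrt\kappa\}$ is attained up to a constant. This is optimal among designs with bounded overshoot. For general shares we use the overlap with the uniform distribution,
\begin{equation}\label{omega}
\omega=\sum_{i=1}^n\min\{\pi_i,1/n\}\in(0,1].
\end{equation}
The best factor tends to infinity if and only if $\omega\to0$ and $\kappa\to\infty$. In particular, no node has to be completely idle.

The matrices behind these results are dense. We also give a finite-horizon result on a graph of maximum degree four. There, a suitable choice of weights makes DSGT coincide for $n-1$ iterations with any prescribed time-invariant first-order method whose coefficients have positive partial sums.

\subsection{Related work}

DSGT is due to Pu and Nedi\'c \cite{PN}. Its dependence on the network has been sharpened since \cite{ZY}; see \cite{KLS,AY,ACS}. These works measure how far DSGT falls behind its centralized counterpart. Tian, Chai and Xu \cite{TCX} give exact worst-case rates for two gradient tracking methods on undirected graphs when all local functions belong to the same class. Those rates at best equal that of gradient descent. Wang et al.\ \cite{WBC} tune the stepsize for scalar quadratics with unequal curvatures and symmetric weights. The accelerated tracking methods that we know of, such as \cite{QL,XK,LL}, add momentum to the update.

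The work closest in spirit is that of Chen, Wang and Wang \cite{CWW}. They find that local stepsizes $1/L_i$ can outperform centralized gradient descent when the local smoothness constants $L_i$ differ. Here all nodes use one stepsize, the gain comes from the weights, and it changes the order of the complexity from $\kappa$ to $\sqrt\kappa$. We are not aware of an earlier $\sqrt\kappa$ rate for plain gradient tracking. Non-reversible Markov chains are known to accelerate mixing and averaging \cite{DHN,JSS}, and \cite{FB} relates this to ADMM. In our setting it is the optimization that is accelerated, and the chain is made to mix slowly on purpose.

Several proof ideas are borrowed. Our Lyapunov function extends the usual one for Nesterov's method \cite{Nes}, and we use the inexact-oracle inequality of \cite{DGN}. The view of an algorithm as a feedback system follows \cite{LRP}, and complex-analytic gain-margin arguments were used to bound convergence rates in \cite{UPS}. Lemma~\ref{lem_rate} uses the Schwarz lemma for the spectral radius (cf.\ \cite{RW}).

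\medskip\noindent{\bf Notations}\quad
$\|\cdot\|$ is the Euclidean or spectral norm, $\spr(\cdot)$ is the spectral radius, and $\bone$ is the all-ones vector. We write $J=\bone\bone^\T/n$, $\pi=(\pi_1,\dots,\pi_n)^\T$, $\pi_{\max}=\max_i\pi_i$ and $D=\diag(\pi)$. Doubly stochastic matrices have nonnegative entries. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{DSGT and a weight matrix of rank two}\label{sec2}

Node $i$ keeps an iterate $x_{i,k}$ and computes an SG $s_{i,k}$ of $f_i$ at that point. Let $X_k$ and $\partial_k$ be the matrices with rows $x_{i,k}^\T$ and $s_{i,k}^\T$. With a constant stepsize $\gamma>0$, the algorithm of \cite{ZY} is
\begin{equation}\label{alg}
X_{k+1}=W(X_k-\gamma Y_k),\qquad Y_{k+1}=WY_k+\partial_{k+1}-\partial_k .
\end{equation}
The sampling proportion of \cite{ZY} has been absorbed into $\gamma$. A start is \emph{admissible} if $\bone^\T Y_0=\bone^\T\partial_0$. It is \emph{standard} if $X_0=\bone x_0^\T$ and $Y_0=\partial_0$. From an admissible start, $\tilde Y_k=Y_k-\partial_k$ satisfies
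\begin{equation}\label{ytilde}
\tilde Y_{k+1}=W\tilde Y_k+(W-I)\partial_k,\qquad \bone^\T\tilde Y_k=0 .
\end{equation}
The network average therefore moves by $-\alpha\sum_is_{i,k}$, where
\[
\alpha=\gamma/n
\]
is the \emph{effective stepsize}.

\subsection{The network as a memory}

Eliminating $Y_k$ gives $X_{k+1}=2WX_k-W^2X_{k-1}-\gamma W(\partial_k-\partial_{k-1})$. For a standard start, induction yields
\begin{equation}\label{unroll}
X_k=X_0-\gamma\sum_{j=1}^k\big(jW^j-(j-1)W^{j-1}\big)\partial_{k-j}.
\end{equation}
Consider \eqref{zy}. The weight of a gradient in the iterate of node 1, averaged over the $j$ iterations after it is computed, is $\gamma[W^j]_{11}$. In gradient descent this weight does not depend on $j$. In a momentum method it starts small and grows linearly for a long time. We therefore want a Markov chain whose return probabilities climb slowly to $1/n$ \emph{from below}. A symmetric chain cannot do this, because it has $[W^2]_{11}\ge1/n$.

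\subsection{The weight matrix}\label{sec_W}

Let $\cH$ be a set of $m\ge1$ nodes, which will hold most of the data, and let $n\ge2m+2$. Divide the other nodes into a set $\cH'$ of size $m$, two sets $\mathcal P_+,\mathcal P_-$ of size $\lfloor n/2-m\rfloor$ each, and at most one remaining node. Given $\beta,\theta\in(0,1)$, define $p,q\in\bR^n$ by
\[
\begin{array}{c|ccccc}
 &\cH&\cH'&\mathcal P_+&\mathcal P_-&\text{remaining}\\\hline
p_i&1&-1&1&-1&0\\
q_i&-\theta&\theta&c&-c&0
\end{array}
\qquad\qquad c=\frac{n\beta+2m\theta}{2\lfloor n/2-m\rfloor},
\]
and set
\begin{equation}\label{W}
W=\frac1n\big(\bone\bone^\T+pq^\T\big).
\end{equation}
Then $\bone^\T p=\bone^\T q=0$ and $q^\T p=n\beta$. If $c\le1$, then $W$ is doubly stochastic and $\|W-J\|=\|p\|\|q\|/n<1$. The condition $c\le1$ holds whenever $(1-\beta)n\ge5m$, since then $c\le(n-3m)/(n-2m-1)$. For $i\in\cH$ and $j\ge1$ we have $[W^j]_{ii}=(1-\theta\beta^{j-1})/n$, which has the desired shape when $\beta$ and $\theta$ are close to 1.

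\subsection{Comparison with gradient descent}

\begin{example}\label{ex1}
Take $m=1$ and $\theta=\beta^2$, and let $f(x)=hx^2/2$ in \eqref{zy}. Appendix~\ref{adxB} shows that DSGT is stable exactly when
\[
0<\alpha h<\frac{2(1+\beta)^2}{(1-\beta)(1+3\beta)},
\]
and that its convergence factor is $1-\alpha h+O(h^2)$ as $h\to0$. Gradient descent with stepsize $\alpha$ has the factor $|1-\alpha h|$, so it needs $\alpha h<2$.

With $n=38$ and $\beta=0.9$ we get $c=0.995$, and $\alpha L=19.5$ is allowed. On quadratic problems the 37 idle nodes then make node 1 faster by a factor that tends to $9.75$ as $\kappa\to\infty$. For large $n$ one can take $1-\beta\sim4/n$, and this factor is asymptotic to $n/4$.
\end{example}

\section{Theoretical result}\label{sec3}

We work under the following conditions.

\begin{assum}\label{A}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Each $f_i$ is convex with a $\pi_iL$-Lipschitz gradient, and $f_i=0$ if $\pi_i=0$. The sum $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge36$.
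\item $W$ is doubly stochastic and $\|W-J\|<1$.
\item Given the past, $s_{1,k},\dots,s_{n,k}$ are independent, and $s_{i,k}$ has mean $\nabla f_i(x_{i,k})$ and variance at most $\sigma_i^2$.
\end{enumerate}
\end{assum}

No similarity between the local functions is assumed, and $\kappa\ge36$ only simplifies constants. Part (c) is the bounded-variance case that is used for the speedup analysis in \cite{ZY}. Let $x^\star$ be the minimizer of $f$ and let $f^\star=f(x^\star)$.

Fix $\pi$, $\mu$ and $L$. The speed of DSGT is measured by
\[
r(W,\gamma)=\sup\ \limsup_{k\to\infty}\ \max_i\|x_{i,k}-x^\star\|^{1/k},
\]
where gradients are exact. The supremum is over all functions that satisfy Assumption~\ref{A}(a), in any dimension, and over all admissible starts. For gradient descent with the best constant stepsize, this quantity equals $r_1=(\kappa-1)/(\kappa+1)$. The acceleration factor and its optimal value are
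\[
A(W,\gamma)=\frac{\ln r(W,\gamma)}{\ln r_1},\qquad A^\star=\sup_{W,\gamma}A(W,\gamma),
\]
where $A=0$ if $r\ge1$, and $W$ ranges over Assumption~\ref{A}(b).

One of our bounds involves transients. Run \eqref{alg} with exact gradients on the scalar functions
\begin{equation}\label{quad}
f_i(x)=\pi_ihx^2/2
\end{equation}
from the standard start $x_0=1$, and let $P_k(h)=\sum_i\pi_ix_{i,k}$. The \emph{overshoot} of $(W,\gamma)$ is
\[
\Gamma=\sup\{|P_k(h)|:\ k\ge0,\ 0\le h\le L\}.
\]
The choice $W=J$, $\alpha=2/(L+\mu)$ reproduces gradient descent and has $A=\Gamma=1$.

The first theorem shows that \eqref{W} permits an effective stepsize far above $1/L$.

\begin{theorem}[Acceleration]\label{theo1}
Let Assumption~\ref{A}(a),(c) hold and let $0<b\le1/20$. Suppose that a set $\cH$ of $m\ge1$ nodes satisfies
\[
m\le\frac{bn}{5},\qquad \delta:=\sum_{i\notin\cH}\pi_i\le\frac{b^3}{2}.
\]
Use \eqref{W} with $\beta=1-b$ and $\theta=\beta^2(1-4b)$, and let $0<\alpha\le1/(32bL)$. Put
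\[
\tau=\frac{\min\{b,\alpha\mu\}}{16},\qquad \sigma^2=\sum_{i=1}^n\sigma_i^2+\frac1{b^2}\sum_{i\notin\cH}\sigma_i^2 .
\]
From a standard start, the nodes of $\cH$ have a common iterate $x_k$, and for all $K\ge1$,
\begin{align}
R(K):=\frac{\sum_{k<K}(1-\tau)^{-k}\,\bE[f(x_k)-f^\star]}{\sum_{k<K}(1-\tau)^{-k}}&\le4(1-\tau)^KC_0+16\alpha\sigma^2,\label{rate1}\\
\max_{1\le i\le n}\bE\|x_{i,K}-x^\star\|^2&\le6\alpha(1-\tau)^KC_0+24\alpha^2\sigma^2/\tau,\label{rate2}
\end{align}
where
\[
C_0=\frac{f(x_0)-f^\star}{4\tau}+\frac{26\alpha}{b^2}\Big(\sum_{i\notin\cH}\|\nabla f_i(x^\star)\|\Big)^2.
\]
If $b\ge\kappa^{-1/2}$ and $\alpha=1/(32bL)$, then $A(W,\gamma)\ge1/(2200\,b)$. If $\delta=0$, then $\Gamma\le3$.
\end{theorem}

The second theorem limits what any weights and any constant stepsize can achieve.

\begin{theorem}[Limits of acceleration]\label{theo2}
Let $\kappa\ge36$. For all shares $\pi$, every $W$ satisfying Assumption~\ref{A}(b) and every $\gamma>0$, the factor $A=A(W,\gamma)$ satisfies $A\le1.2\sqrt\kappa$. Moreover:
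\begin{enumerate}[label=(\alph*)]
\item $A\le96$ if $W$ is symmetric;
\item $A\le48\,n/\pi_{\max}$;
\item $A\le192/\omega^3$, where $\omega$ is given by \eqref{omega};
\item $A\le24\,\Gamma\,n\|\pi\|^2$.
\end{enumerate}
\end{theorem}

Together, the two theorems answer our question.

\begin{corollary}[Idle nodes]\label{coro1}
If one node holds all the data, then
\[
A^\star=\Theta(\min\{n,\sqrt\kappa\}).
\]
If $m$ nodes have share $1/m$ each, the supremum of $A(W,\gamma)$ over all pairs with $\Gamma\le3$ is $\Theta(\min\{n/m,\sqrt\kappa\})$.
\end{corollary}

\begin{proof}
Let $b=\max\{5m/n,\kappa^{-1/2}\}$. If $b\le1/20$, apply Theorem~\ref{theo1} with $\delta=0$. Otherwise $\min\{n/m,\sqrt\kappa\}<100$, and $W=J$ suffices. The upper bounds follow from $A\le1.2\sqrt\kappa$ and parts (b) and (d) of Theorem~\ref{theo2}.
\end{proof}

\begin{corollary}[Arbitrary shares]\label{coro2}
There are absolute constants $c_1,c_2>0$ such that, for all shares,
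\[
c_1\min\{\omega^{-1/3},\sqrt\kappa\}\le A^\star\le c_2\min\{\omega^{-3},\sqrt\kappa\}.
\]
Hence, along any sequence of triples $(n,\pi,\kappa)$, we have $A^\star\to\infty$ if and only if $\omega\to0$ and $\kappa\to\infty$.
\end{corollary}

\begin{proof}
Let $\cH=\{i:\pi_i>1/n\}$, so that $\omega=m/n+\delta$. Let $b=\max\{5\omega^{1/3},\kappa^{-1/2}\}$. If $b\le1/20$, then $\omega<1$, so $\cH$ is nonempty, and Theorem~\ref{theo1} applies. Otherwise use $W=J$. The upper bound is in Theorem~\ref{theo2}.
\end{proof}

Our last result describes which methods can be hidden in the weights of a sparse graph.

\begin{theorem}[Exact emulation]\label{theo3}
Let $h_1,\dots,h_{n-1}$ be real numbers with $h_1+\dots+h_j>0$ for every $j<n$. There exist $\gamma>0$ and $W$ satisfying Assumption~\ref{A}(b), with $W_{ij}=0$ for $|i-j|>2$, such that the following holds. For every differentiable $f$, DSGT on \eqref{zy} from a standard start gives
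\begin{equation}\label{lti}
x_{1,k}=x_0-\sum_{j=1}^kh_j\,s_{1,k-j},\qquad 1\le k\le n-1.
\end{equation}
\end{theorem}

With stepsize $a$ and momentum $\beta$, the heavy-ball method has $h_j=a(1-\beta^j)/(1-\beta)$. The query points of Nesterov's method have $h_j=a(1-\beta^{j+1})/(1-\beta)$. Both are covered. The hypothesis is sharp apart from its boundary, because \eqref{unroll} forces $h_1+\dots+h_j=\gamma j[W^j]_{11}\ge0$.

\section{Proof of Theorems \ref{theo1}, \ref{theo2} and \ref{theo3}}

For Theorem~\ref{theo1} we reduce the network to three vectors and construct a Lyapunov function. For Theorem~\ref{theo2} we continue the problem \eqref{quad} to negative curvature $h$. Stability on $[\mu,L]$ limits how fast DSGT can diverge there, while the nonnegativity of $W$ forces it to diverge at a certain speed. Comparing the two bounds the stepsize, and the stepsize in turn bounds the rate.

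\subsection{Preliminary lemmas}

In the first two lemmas we use the setting of Theorem~\ref{theo1} and normalize $x^\star=0$ and $f^\star=0$. We write $g_i^\star=\nabla f_i(x^\star)$, drop the index $k$, and mark iteration $k+1$ by a superscript $+$.

\begin{lemma}\label{lem_red}
From an admissible start, there are vectors $u,y$ with $x_i=u+p_iy$ for all $i$, at every $k\ge1$. For a standard start this also holds at $k=0$, with $y=0$. Define
\begin{gather*}
x=u+y,\qquad v=-\frac{\alpha}{b\beta}\Big(\tilde Y^\T q+\sum_iq_ig_i^\star\Big),\qquad w=y+\beta v,\qquad \hat x=x-\frac b\beta(v-y),\\
s=\sum_is_i,\qquad d=\sum_{i\notin\cH}(q_i+\theta)(s_i-g_i^\star).
\end{gather*}
Then $x_i=x$ for $i\in\cH$, and
\begin{equation}\label{red}
u^+=u-\alpha s,\quad v^+=\beta v+\frac\alpha\beta(d-\theta s),\quad w^+=\beta w+b\beta v,\quad \hat x^+=x-4\alpha bs-\frac{\alpha}{\beta^2}d .
\end{equation}
\end{lemma}

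\begin{proof}
The range of $W$ is spanned by $\bone$ and $p$, which gives the representation. Since $\sum_ig_i^\star=0$ and $q_i=-\theta$ on $\cH$, we have $\sum_iq_i(s_i-g_i^\star)=d-\theta s$. From \eqref{alg} and \eqref{W} we get $u^+=u-\alpha s$ and
\begin{equation}\label{yplus}
y^+=\beta y-\alpha Y^\T q=\beta y+b\beta v-\alpha(d-\theta s).
\end{equation}
Multiplying \eqref{ytilde} by $q^\T$ and using $q^\T W=\beta q^\T$ gives the formula for $v^+$. The formula for $w^+$ follows by addition. Finally, $\hat x=u+(y-bv)/\beta$, so $\hat x^+=x-\alpha s-\alpha\beta^{-2}(d-\theta s)$. It remains to note that $1-\theta/\beta^2=4b$.
\end{proof}

Thus $\hat x^+$ is a short gradient step from $x$, while $u$ takes a long one, as in Nesterov's method. The vectors $v$ and $w$ are created by the tracking step, and $d$ is the disturbance from the nodes outside $\cH$.

\begin{lemma}\label{lem_lyap}
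Let $Q=\|v\|^2+\|w\|^2$ and
\[
V=\frac\beta bf(\hat x)+\frac1{2\alpha}\Big(\|u\|^2+\frac{\|v\|^2}\theta+\|w\|^2\Big).
\]
Let $\bE_k$ denote the expectation over the SGs of iteration $k$, given the past. Then
\begin{align}
\bE_kV^+&\le V-\frac12f(x)-\frac{b}{4\alpha}Q+4\alpha\sigma^2,\label{descent}\\
V&\le2\Big(\frac1b+\frac1{\alpha\mu}\Big)f(x)+\frac3\alpha Q.\label{Vup}
\end{align}
Inequality \eqref{descent} does not use strong convexity.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{adxA}.
\end{proof}

For the next two lemmas, let $W$ be any matrix satisfying Assumption~\ref{A}(b), and suppose that $r=r(W,\gamma)<1$. On the problem \eqref{quad}, write $(x,\tilde y)$ for $(X_k,\tilde Y_k)\in\bR^n\times\bone^\perp$. One iteration applies the linear map $M(h)=M_0+hBC$ to this pair, where
\[
M_0(x,\tilde y)=(Wx-\gamma W\tilde y,\ W\tilde y),\qquad Bg=(-\gamma Wg,\ (W-I)g),\qquad C(x,\tilde y)=Dx .
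\]
An eigenvector of $M(h)$ with $x=0$ satisfies $W\tilde y=0$, so its eigenvalue is zero. Every nonzero eigenvalue is therefore visible in the iterates, and
\begin{equation}\label{spr}
\spr M(h)\le r\qquad\text{for all }h\in[\mu,L].
\end{equation}
For $|z|<1$ define
\[
U(z)=\sum_{j\ge1}z^jW^j,\qquad G(z)=zU'(z)=\sum_{j\ge1}jz^jW^j=zW(I-zW)^{-2}.
\]
Solving $(x,\tilde y)=zM_0(x,\tilde y)+zBg$ gives $\tilde y+g=(1-z)(I-zW)^{-1}g$, and then $x=-\gamma(1-z)G(z)g$. Hence
\begin{equation}\label{det}
\det(I-zM(h))=\det(I-zM_0)\,\det\big(I+\gamma h(1-z)DG(z)\big).
\end{equation}

\begin{lemma}\label{lem_step}
We have $r\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and
\begin{equation}\label{perron}
\gamma L\,\spr\big(DG(z)\big)\le\frac{8z}{(1-z)^3}\qquad\text{for }0<z\le1-\sqrt{8/\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
We use Chebyshev's growth bound \cite{Riv}. It states that a real polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(|\xi|+\sqrt{\xi^2-1})^k$ at every real $\xi$ with $|\xi|\ge1$.

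By \eqref{spr}, the polynomial $h\mapsto\tr M(h)^k$ has degree at most $k$ and is bounded by $2nr^k$ on $[\mu,L]$. Evaluate it at $h=-a$ with $a\ge0$, and use $\spr M=\limsup_k|\tr M^k|^{1/k}$. This gives
\begin{equation}\label{cheb}
\spr M(-a)\le r\,\frac{1+t}{1-t},\qquad t=\sqrt{\frac{\mu+a}{L+a}}.
\end{equation}
The map $M(0)$ fixes $(\bone,0)$, so the case $a=0$ proves the first claim.

Now take $z$ as in \eqref{perron}, and put $t=(1-z)/(1+z)$. Then $t^2\ge2/\kappa$, and the corresponding value of $a$ is
\[
a=\frac{t^2L-\mu}{1-t^2}\ge\frac{t^2L}{2(1-t^2)}=\frac{L(1-z)^2}{8z}.
\]
By \eqref{cheb}, $\spr M(-a)<1/z$. It follows from \eqref{det} that, for $0\le z'\le z$, the nonnegative matrix $\gamma a(1-z')DG(z')$ does not have the eigenvalue 1. Its spectral radius is one of its eigenvalues, is continuous in $z'$, and vanishes at $z'=0$. It therefore stays below 1. At $z'=z$ this gives \eqref{perron}.
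\end{proof}

\begin{lemma}\label{lem_rate}
We have $1/r-1\le4\alpha L/(\sqrt\kappa-1)^2$. Consequently, $A(W,\gamma)\le3\alpha L$.
\end{lemma}

\begin{proof}
The $n\times n$ matrix $T(z)=\mu zC(I-zM(\mu))^{-1}B$ is holomorphic for $|z|<1/r$, and
\[
\det(I-zM(h))=\det(I-zM(\mu))\,\det\big(I-(h/\mu-1)T(z)\big).
\]
By \eqref{spr}, $T(z)$ has no eigenvalue on the half-line $\Sigma=[1/(\kappa-1),\infty)$.

We first examine $T$ near $z=1$. Given $g$, let $(x,\tilde y)=z(I-zM(\mu))^{-1}Bg$. Then $T(z)g=\mu Dx$ and
\begin{equation}\label{fix}
(x,\tilde y)=zM_0(x,\tilde y)+zB(\mu Dx+g).
\end{equation}
At $z=1$, the second component of \eqref{fix} says that $\tilde y+\mu Dx+g$ is a multiple of $\bone$. Summing the entries of the first component shows that this multiple is zero. Hence $x=Wx$, and $x=-(\bone^\T g/\mu)\bone$. Thus $T(1)=-\pi\bone^\T$. This matrix is diagonalizable, with the simple eigenvalue $-1$ and all other eigenvalues zero.

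For general $z\ne0$, summing the first component of \eqref{fix} gives
\[
\bone^\T(T(z)+I)g=-\frac{1-z}{\gamma z}\,\bone^\T x.
\]
Take $g=\pi$ and differentiate at $z=1$, where $\bone^\T x=-n/\mu$. The eigenvalue $t(z)$ of $T(z)$ with $t(1)=-1$ therefore satisfies
\[
t'(1)=\bone^\T T'(1)\pi=-1/(\alpha\mu).
\]

For $t\notin\Sigma$, let $\phi(t)=\sqrt{1-(\kappa-1)t}$ be the root with positive real part, and set
\[
\Psi(t)=\frac{\phi(t)-1}{\phi(t)+1}\cdot\frac{\phi(t)-\sqrt\kappa}{\phi(t)+\sqrt\kappa}.
\]
Then $|\Psi|<1$, $\Psi(0)=\Psi(-1)=0$, and $|\Psi'(-1)|=(\sqrt\kappa-1)^2/(4\kappa)$. The holomorphic matrix function $\Psi(T(z))$ has spectral radius below 1, and it vanishes at $z=1$. Hence $F(z)=\Psi(T(z))/(z-1)$ is holomorphic on the disc $|z-1|<\Delta:=1/r-1$.

The maximum principle gives $|\tr F(z)^k|\le n\Delta^{-k}$ on this disc for every $k$. It follows that $\spr F(z)\le1/\Delta$. One eigenvalue of $F(z)$ is $\Psi(t(z))/(z-1)$. Letting $z\to1$ yields $|\Psi'(-1)|/(\alpha\mu)\le1/\Delta$, which is the first claim.

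For $\kappa\ge36$ we obtain $\ln(1/r)\le\Delta\le6\alpha L/\kappa$. The second claim follows because $\ln(1/r_1)\ge2/\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{theo1}}

By \eqref{Vup}, $\tau V\le f(x)/4+bQ/(4\alpha)$. Hence \eqref{descent} gives
\begin{equation}\label{contract}
\bE_kV_{k+1}\le(1-\tau)V_k-\tfrac14f(x_k)+4\alpha\sigma^2 .
\end{equation}
For a standard start we have $y_0=0$ and $\tilde Y_0=0$. Then $w_0=\beta v_0=-\frac\alpha b\sum_{i\notin\cH}(q_i+\theta)g_i^\star$. Since $|q_i+\theta|\le2$ and $12(1+\beta^{-2})\le26$, inequality \eqref{Vup} shows that $V_0\le C_0$.

Take expectations in \eqref{contract}, multiply by $(1-\tau)^{-k-1}$ and sum over $k<K$. These weights add up to at least $(1-\tau)^{-K}$, so \eqref{rate1} follows. Next, $x_i=u+p_i(w-\beta v)$ implies
\begin{equation}\label{nodes}
\|x_i\|^2\le3(\|u\|^2+Q)\le6\alpha V .
\end{equation}
Together with $\bE V_K\le(1-\tau)^KV_0+4\alpha\sigma^2/\tau$, this proves \eqref{rate2}.

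Both \eqref{contract} and \eqref{nodes} hold for $k\ge1$ from every admissible start. With exact gradients they give $r\le\sqrt{1-\tau}$. Since $\ln(1/r_1)\le2/(\kappa-1)$, we get $A\ge(\kappa-1)\tau/4$. If $b\ge\kappa^{-1/2}$ and $\alpha=1/(32bL)$, then $\tau=1/(512b\kappa)$, and hence $A\ge1/(2200b)$.

Finally, let $\delta=0$ and consider \eqref{quad} with $0\le h\le L$. Then $P_k(h)=x_k$, and \eqref{descent} gives $V_k\le V_0=\beta h/(2b)+1/(2\alpha)$. If $\alpha h\le b$, then $V_k\le1/\alpha$, and \eqref{nodes} gives $x_k^2\le6$. Otherwise $V_k\le h/b$, so $\hat x_k^2\le2/\beta$. In this case $|v-y|^2\le5Q\le10\alpha V$ also gives
\[
|x_k-\hat x_k|^2\le10\alpha bh/\beta^2\le0.35.
\]
In both cases $|x_k|\le3$. \qed

\subsection{Proof of Theorem \ref{theo2}}

We may assume that $r<1$. Lemma~\ref{lem_step} gives $\ln(1/r)\le2/(\sqrt\kappa-1)$, so $A\le1.2\sqrt\kappa$. By Lemma~\ref{lem_rate}, the other claims follow from bounds on $\alpha L$.

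We will use the following inequality, valid for every probability vector $\nu$ and $0<z<1$:
\begin{equation}\label{return}
\nu^\T U(z)\nu\ge\frac1{n(1-z)}-\|\nu\|^2 .
\end{equation}
To see it, note that $I+U(z)=(I-zW)^{-1}$ preserves both $\operatorname{span}\{\bone\}$ and $\bone^\perp$. Its quadratic form is nonnegative because $\|W\|\le1$. The component $\bone/n$ of $\nu$ contributes $1/(n(1-z))$.

\emph{(a)} If $W$ is symmetric, then $\pi^\T W^{2j}\pi=\|W^j\pi\|^2\ge1/n$. The odd powers give nonnegative terms. The Rayleigh quotient of $D^{1/2}G(z)D^{1/2}$ at the unit vector $D^{1/2}\bone$ thus yields
\[
\spr(DG(z))\ge\pi^\T G(z)\pi\ge\frac{2z^2}{n(1-z^2)^2}.
\]
Taking $z=1/3$ in \eqref{perron} gives $\alpha L\le32$.

\emph{(b)} If $n\ge\sqrt{\kappa/32}$, then $A\le1.2\sqrt\kappa\le7n$. Otherwise $z=1-1/(2n)$ lies in the range of \eqref{perron}. Choose $i$ with $\pi_i=\pi_{\max}$. The spectral radius of a nonnegative matrix is at least each of its diagonal entries, so
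\[
\gamma L\pi_{\max}U_{ii}'(z')\le8/(1-z')^3\qquad\text{for }0<z'\le z.
\]
Integration gives $\gamma L\pi_{\max}U_{ii}(z)\le4/(1-z)^2=16n^2$. By \eqref{return}, $U_{ii}(z)\ge1$. Hence $\alpha L\le16n/\pi_{\max}$.

\emph{(c)} If $\omega\le\sqrt{32/\kappa}$, then $A\le1.2\sqrt\kappa\le7/\omega$. Suppose otherwise. Let $\Lambda$ be the Perron root of the irreducible matrix $W(I+nD)$, and let $\xi>0$ be its Perron vector. Concavity of the logarithm gives
\[
\ln(\Lambda\xi_i)\ge\sum_jW_{ij}\ln\big((1+n\pi_j)\xi_j\big).
\]
Summing over $i$ gives the first inequality below, which is of the type studied in \cite{FK}:
\[
\ln\Lambda\ge\frac1n\sum_j\ln(1+n\pi_j)\ge\frac{\ln2}n\sum_j\min\{1,n\pi_j\}=\omega\ln2 .
\]
Thus $z=1/\Lambda$ satisfies $1-z\ge1-2^{-\omega}\ge\omega/2$, and it lies in the range of \eqref{perron}. The matrix
\[
I-zW(I+nD)=(I-zW)(I-nU(z)D)
\]
is singular, so $\spr(DU(z))\ge1/n$. Since $G(z)\ge U(z)$ entrywise, \eqref{perron} gives $\alpha L\le64/\omega^3$.

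\emph{(d)} By \eqref{unroll}, $P_k$ is a polynomial of degree at most $k$, and $P_k'(0)=-\gamma k\,\pi^\T W^k\pi$. Markov's inequality \cite{Riv} states that $|P'(0)|\le(2k^2/L)\max_{[0,L]}|P|$ for every such polynomial $P$. Hence $\gamma L\,\pi^\T W^k\pi\le2k\Gamma$ for $k\ge1$. Multiplying by $z^k$ and summing gives
\[
\gamma L\,\pi^\T U(z)\pi\le2\Gamma/(1-z)^2.
\]
Take $1-z=1/(2n\|\pi\|^2)$. Then \eqref{return} gives $\pi^\T U(z)\pi\ge\|\pi\|^2$, and so $\alpha L\le8\Gamma n\|\pi\|^2$. \qed

\begin{remark}
For \eqref{zy}, these bounds remain valid if $r$ measures only node 1 and only standard starts. Let $\psi(z)=\gamma(1-z)G_{11}(z)$. By \eqref{unroll}, the generating function of $x_{1,k}$ on \eqref{quad} is $x_0/[(1-z)(1+h\psi(z))]$. Hence \eqref{spr} and \eqref{det} hold for a minimal realization $-\psi(z)=zC(I-zM_0)^{-1}B$. Since $\psi(z)\sim\alpha/(1-z)$ at $z=1$, this $M_0$ has the eigenvalue 1. Also, $T=-\mu\psi/(1+\mu\psi)$ satisfies $T(1)=-1$ and $T'(1)=-1/(\alpha\mu)$. Lemmas~\ref{lem_step} and~\ref{lem_rate} use nothing else about $M(h)$.
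\end{remark}

\subsection{Proof of Theorem \ref{theo3}}

For $1\le j\le n$, consider the cycle $1\to3\to5\to\cdots\to4\to2\to1$, which goes up through the odd numbers in $\{1,\dots,j\}$ and comes down through the even ones. Let $\Pi_j$ be the permutation matrix that follows this cycle and fixes the nodes above $j$. In particular, $\Pi_1=I$. Every $\Pi_j$ moves each node by at most 2. Set
\[
W(\varepsilon)=\Pi_n+\sum_{j=1}^{n-1}\varepsilon_j(\Pi_j-\Pi_n),\qquad a_k(\varepsilon)=[W(\varepsilon)^k]_{11},\quad1\le k<n .
\]
Then $a_k(0)=0$, and
\[
\frac{\partial a_k}{\partial\varepsilon_j}(0)=\sum_{t=0}^{k-1}[\Pi_n^t\Pi_j\Pi_n^{k-1-t}]_{11}.
\]
This sum counts the closed walks of length $k$ from node 1 that follow $\Pi_n$ except for one marked step, which follows $\Pi_j$.

If the marked step agrees with $\Pi_n$, or is a loop at a node above $j$, the walk cannot close in fewer than $n$ steps. The only other possibility is the step at which the cycle of $\Pi_j$ turns back; for $j=1$ this is the loop at node 1. That walk closes at time $j$, and at no other time below $n$. The Jacobian of $(a_1,\dots,a_{n-1})$ at $0$ is therefore the identity.

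Let $H_k=h_1+\dots+h_k>0$. For all large $\gamma$, the inverse function theorem gives $\varepsilon$ such that
\[
a_k(\varepsilon)=\frac{H_k}{\gamma k},\qquad \varepsilon_k=\frac{H_k}{\gamma k}+o(1/\gamma)>0\qquad(1\le k<n).
\]
Then $W=W(\varepsilon)$ is a convex combination of $\Pi_1,\dots,\Pi_n$ with positive weights, so it is doubly stochastic. The equality $\|W\xi\|=\|\xi\|$ forces $\Pi_n\xi=\Pi_1\xi=\xi$, so that $\xi$ is a multiple of $\bone$. Hence $\|W-J\|<1$. Finally, $\gamma k[W^k]_{11}=H_k$ turns \eqref{unroll} into \eqref{lti}. \qed

\section{Discussion}

\subsection{Speedup analysis}

In the time model of \cite{ZY}, communication is free, and an iteration takes time proportional to the largest local dataset. With the iteration counts used here, the speedup over a single node is $S=A/\pi_{\max}$. If $m$ nodes share the data equally, Corollary~\ref{coro1} shows that the best speedup with bounded overshoot is
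\[
S=\Theta(\min\{n,\ m\sqrt\kappa\}).
\]
For $\kappa\ge n^2$ this is $\Theta(n)$ \emph{for every} $m$. Concentrating the data on $m$ nodes makes each iteration $n/m$ times longer, and the idle nodes recover that factor up to a constant. For arbitrary shares, Theorem~\ref{theo2}(d) and $\|\pi\|^2\le\pi_{\max}$ give $S\le24\Gamma n$. Parallelism and acceleration therefore cannot be combined into a superlinear speedup with bounded overshoot.

\subsection{Choice of the weight matrix}

Weights are often chosen to minimize $\|W-J\|$. On the complete graph this selects $W=J$, whose acceleration factor is at most 1. For \eqref{zy} with $\kappa\ge n^2$, that choice is slower by a factor of order $n$ than \eqref{W}, whose spectral gap is only of order $1/n$.

Theorem~\ref{theo2}(a) rules out unbounded acceleration with Metropolis weights. It also rules it out on every tree, including stars and paths. Indeed, a doubly stochastic matrix carries equal weight in both directions across each cut, so on a tree it is symmetric.

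\subsection{Comparison with centralized methods}

Take $\alpha=\min\{1/(32bL),\epsilon/(32\sigma^2)\}$ in \eqref{rate1}. Then $R(K)\le\epsilon$ after
\[
O\Big(b\kappa+\frac1b+\frac{\sigma^2}{\mu\epsilon}\Big)
\]
iterations, up to a logarithmic factor. The usual bound for centralized SGD is $\kappa+\sum_i\sigma_i^2/(\mu\epsilon)$. If $\sigma_i^2$ is proportional to $\pi_i$, then $\sigma^2\le(1+b/2)\sum_i\sigma_i^2$. The network thus reduces the term in $\kappa$ and leaves the order of the statistical term unchanged.

The gain is relative to gradient descent and SGD, which are the one-node versions of DSGT. A single node could run Nesterov's method by itself. The gain also relies on convexity. For general smooth non-convex $f$, gradient descent is worst-case optimal among first-order methods \cite{CDHS}. By \eqref{unroll}, node 1 in \eqref{zy} runs such a method, so the intuition of \cite{ZY} is correct for that class. Finally, the iterates outside $\cH$ can overshoot by a factor of order $1/b$ before they converge, so the output should be read from $\cH$.

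\section{Conclusion}

We have shown that non-symmetric weights can turn nodes with little or no data into momentum for DSGT. With one data holder, the optimal acceleration factor is $\Theta(\min\{n,\sqrt\kappa\})$, and symmetric weights gain only a constant. Our constants have not been optimized, as Example~\ref{ex1} indicates. Three questions remain open. We do not know whether the overshoot restriction in Corollary~\ref{coro1} can be removed when $m$ grows. Corollary~\ref{coro2} decides when acceleration is possible for general shares, but it does not give the exact order. For sparse graphs, we have proved only a finite-horizon result.

\appendix

\section{Proof of Lemma \ref{lem_lyap}}\label{adxA}

Let $g=\nabla f(x)$ and $e=s-g$. Throughout we use
\[
\beta\ge0.95,\qquad0.72\le\theta\le\beta^2,\qquad\alpha bL\le1/32,\qquad\alpha\delta L\le b^2/64.
\]
Since $y=w-\beta v$, we also have
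\begin{equation}\label{Qb}
\|y\|^2\le2Q,\qquad\|v-y\|^2\le5Q,\qquad\|v\|^2/\theta^2\le2Q .
\end{equation}

We first bound the change of each term of $V$. Convexity, smoothness and \eqref{red} give
\begin{align*}
\tfrac\beta b\big(f(x)-f(\hat x)\big)&\le\ip g{v-y},\\
\tfrac\beta b\big(f(\hat x^+)-f(x)\big)&\le-4\alpha\beta\ip gs-\tfrac\alpha{b\beta}\ip gd+\tfrac\alpha2\|s\|^2+\tfrac{\alpha}{32\beta^3b^2}\|d\|^2,\\
\tfrac1{2\alpha}\big(\|u^+\|^2-\|u\|^2\big)&=-\ip s{x-y}+\tfrac\alpha2\|s\|^2,\\
\tfrac1{2\alpha\theta}\big(\|v^+\|^2-\|v\|^2\big)&\le-\tfrac b\alpha\|v\|^2-\ip sv+\tfrac1\theta\ip dv+\alpha\|s\|^2+2\alpha\|d\|^2,\\
\tfrac1{2\alpha}\big(\|w^+\|^2-\|w\|^2\big)&\le\tfrac b{2\alpha}\big(\|v\|^2-\|w\|^2\big).
\end{align*}
The second and fourth lines use $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$. The fourth also uses $1-\beta^2\ge2b\theta$ and $\theta\beta^2\ge1/2$. The fifth uses convexity of $\|\cdot\|^2$.

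Add the five lines. The terms proportional to $\alpha$ sum to at most $\alpha$ times
\[
(2-4\beta)\|g\|^2+4b\ip ge+2\|e\|^2-\frac{\ip gd}{b\beta}+\frac{\|d\|^2}{20b^2}\ \le\ 3\|e\|^2+\frac{\|d\|^2}{b^2}.
\]
Here we used $2-4\beta\le-1.8$, together with
\[
4b\ip ge\le0.1(\|g\|^2+\|e\|^2),\qquad-\frac{\ip gd}{b\beta}\le\|g\|^2+\frac{\|d\|^2}{4\beta^2b^2}.
\]
Therefore
\begin{equation}\label{path}
V^+-V\le-\ip sx-\ip e{v-y}+\frac{\ip dv}\theta-\frac b{2\alpha}Q+3\alpha\|e\|^2+\frac\alpha{b^2}\|d\|^2 .
\end{equation}

Next we take expectations. By \eqref{ytilde}, the vectors $u,y,v,w$ are determined by the past. Let $\bar s,\bar e,\bar d$ be the conditional means of $s,e,d$. By independence, the variances of $e$ and $d$ are at most $\sum_i\sigma_i^2$ and $4\sum_{i\notin\cH}\sigma_i^2$, respectively. They contribute at most $4\alpha\sigma^2$ to \eqref{path}. By \eqref{Qb} and Young's inequality,
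\[
|\ip{\bar e}{v-y}|+\frac{|\ip{\bar d}v|}\theta\le\frac b{8\alpha}Q+\frac{20\alpha}b\|\bar e\|^2+\frac{8\alpha}b\|\bar d\|^2 .
\]
Since $b\le1/20$, it follows that
\begin{equation}\label{mean}
\bE_kV^+-V\le-\ip{\bar s}x-\frac{3b}{8\alpha}Q+\frac{2\alpha}{b^2}\big(\|\bar e\|^2+\|\bar d\|^2\big)+4\alpha\sigma^2 .
\end{equation}

It remains to estimate the three means. Recall that $x_i=x$ on $\cH$, and that $\|x_i-x\|\le2\|y\|$ elsewhere. Convexity and smoothness of $f_i$ at $x_i$ give
\[
f_i(x)-f_i(0)\le\ip{\nabla f_i(x_i)}x+\tfrac12\pi_iL\|x-x_i\|^2.
\]
Summing over $i$ yields $-\ip{\bar s}x\le-f(x)+4\delta LQ$. Moreover,
\[
\|\bar e\|\le\sum_{i\notin\cH}\|\nabla f_i(x_i)-\nabla f_i(x)\|\le2\delta L\|y\|,\qquad\text{so}\qquad\|\bar e\|^2\le8\delta^2L^2Q .
\]
The numbers $E_i=f_i(x)-f_i(0)-\ip{g_i^\star}x$ are nonnegative and sum to $f(x)$. They satisfy $\|\nabla f_i(x)-g_i^\star\|^2\le2\pi_iLE_i$ by \cite[Theorem 2.1.5]{Nes}. The Cauchy--Schwarz inequality then gives
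\[
\|\bar d\|\le2\Big(2\delta L\|y\|+\sqrt{2\delta Lf(x)}\Big),\qquad\text{so}\qquad\|\bar d\|^2\le64\delta^2L^2Q+16\delta Lf(x).
\]
Substituting these bounds into \eqref{mean}, we obtain
\[
\bE_kV^+-V\le-\Big(1-\frac{32\alpha\delta L}{b^2}\Big)f(x)-\Big(\frac{3b}8-4\alpha\delta L-\frac{144(\alpha\delta L)^2}{b^2}\Big)\frac Q\alpha+4\alpha\sigma^2 .
\]
The first bracket is at least $1/2$. The second is at least $3b/8-b^2/10\ge b/4$. This proves \eqref{descent}.

For \eqref{Vup}, smoothness and $\|g\|^2\le2Lf(x)$ give $f(\hat x)\le2f(x)+L\|\hat x-x\|^2$. With \eqref{Qb} and strong convexity, we get
\[
\frac\beta bf(\hat x)\le\frac2bf(x)+\frac{0.17}\alpha Q,\qquad\frac{\|u\|^2}{2\alpha}\le\frac{\|x\|^2+\|y\|^2}\alpha\le\frac{2f(x)}{\alpha\mu}+\frac2\alpha Q .
\]
The two remaining terms of $V$ add up to at most $0.7\,Q/\alpha$, and \eqref{Vup} follows. \qed

\section{Proof of the claims in Example \ref{ex1}}\label{adxB}

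Let $b=1-\beta$. The recursions for $u,v$ in \eqref{red} and for $y$ in \eqref{yplus} hold for every $\theta$. Here $d=0$, $s=h(u+y)$ and $\theta=\beta^2$. With $a=\alpha hb$, their characteristic polynomial is
\begin{align*}
\chi(\lambda)&=(\lambda-1)(\lambda-\beta)^2+\alpha h\big[(\lambda-\beta)^2-\beta^2(\lambda-1)^2\big]\\
&=(\lambda-1)(\lambda-\beta)^2+a\lambda\big((1+\beta)\lambda-2\beta\big).
\end{align*}
Write $\chi(\lambda)=\lambda^3+\chi_2\lambda^2+\chi_1\lambda+\chi_0$, where $\chi_0=-\beta^2$. By Jury's criterion, all roots lie in the open unit disc if and only if
\[
\chi(1)>0,\qquad\chi(-1)<0,\qquad|\chi_1-\chi_0\chi_2|<1-\chi_0^2.
\]
The first two conditions say that $0<a<\bar a:=2(1+\beta)^2/(1+3\beta)$.

The quantity $\chi_1-\chi_0\chi_2=b\beta[2(1+\beta)-a(2+\beta)]$ is affine in $a$. It equals $2\beta(1-\beta^2)$ at $a=0$, and it equals $-2\beta(1-\beta^4)/(1+3\beta)$ at $a=\bar a$. Both values are smaller than $1-\beta^4$ in modulus, so the third condition holds on the whole interval.

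At $h=0$ the roots are $1,\beta,\beta$. Implicit differentiation shows that the simple root moves to $1-\alpha h+O(h^2)$. Now fix $\alpha L$ inside the stability interval. By compactness, the largest root modulus over $h\in[\mu,L]$ is $1-(1+o(1))\alpha\mu$ as $\mu\to0$. The acceleration factor on quadratic problems thus tends to $\alpha L/2$.

\end{document}
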